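# From Noise-Free to Noise-Tolerant for Arbitrary Function Classes and Every r-Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Klasner and Simon converted noise-free on-line learners for linear functions into noise-tolerant ones, and proved the result optimal for the $r$-loss with $r\ge2$. This paper gives a conversion for arbitrary real-valued function classes and all $r>0$. It starts from noise-free learners which make at most $d(\gamma)$ errors larger than $\gamma$ when they are told only the signs of these errors. Let $V$ be the sum of $\gamma^r d(\gamma)$ over all powers $\gamma$ of 2, and let $L$ be the total $r$-loss of any function in the class. The converted algorithm has total $r$-loss at most $c_rL+O(V+V^{1-\kappa}L^\kappa)$, where $c_r=\max\{1,2^{1-r}\}$ and $\kappa<1$ is explicit. The algorithm does not know $L$, and the bound does not depend on the number of trials.

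The second part shows that the conversion is optimal for linear functions. The coefficient $c_r$ is best possible for every $r$. For $r\ge1$, $r\neq2$, the additive term is also best possible, up to a factor depending only on $r$. The optimal exponent $\kappa$ is $1/2$ for $r=1$, $r/(r+2)$ for $1<r<2$, and $1-1/r$ for $r>2$.

## 1 Introduction

Fix $r>0$ and a nonempty class $F$ of real-valued functions on a set $X$. A deterministic learner works through a finite sequence $S=(x_t,y_t)_{1\le t\le m}$. Trial $t$ has three steps:

1. The learner receives $x_t\in X$.
2. It announces a real number $\tilde y_t$.
3. It receives $y_t\in\mathbb R$ and is charged the *$r$-loss* $|y_t-\tilde y_t|^r$.

The total loss can be small only if $S$ is close to some $f\in F$. Closeness can be measured in two ways.

**Euclidean Misfit.** Klasner and Simon [10] require $\sum_t(y_t-f(x_t))^2\le N^2$. They study the class $LIN(M,W,n)$ of functions $w'x$ on $\mathbb R^n$ with $\|w\|_2\le W$ and $\|x\|_2\le M$. Their conversion turns Bernstein's noise-free algorithm $B$ from [3] into an algorithm $B^{nt}$, whose total loss $(WM+N)^r$ is optimal for $r\ge2$. For $0<r<2$ and $m\ge n$, they leave a gap between the upper bound $(WM+N)^rm^{1-r/2}$ and a lower bound of order $(WM)^rn^{1-r/2}+N^rm^{1-r/2}$.

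**$r$-Misfit.** Here $f$ is charged in the same way as the learner:
$$L_f(S)=\sum_{t}|y_t-f(x_t)|^r .$$
We write $E^*_r(F,L)$ for the minimax total loss on sequences of any length that satisfy $L_f(S)\le L$ for some $f\in F$. Euclidean misfit $N$ implies $L_f(S)\le N^r$ for $r\ge2$, and $L_f(S)\le N^rm^{1-r/2}$ for $r<2$. Upper bounds for $r$-misfit therefore carry over to euclidean misfit.

For arbitrary classes, a conversion cannot start from an arbitrary noise-free learner. Consider the functions $f_z(i)=z_i+2^{-i}\sum_{j\ge1}z_j3^{-j}$ on the positive integers, where $z$ is any binary sequence. A single exact value reveals $z$. But the outcomes $y_i=z_i$ have bounded misfit and can force loss $2^{-r}$ in every trial. We therefore start from learners which, like the perceptron, use only the direction of their errors.

A *sign learner* assigns a hypothesis $h:X\to\mathbb R$ to every finite list of pairs $(x,\sigma)\in X\times\{-1,1\}$. Appending $(x,\sigma)$ to the list is a *$\gamma$-correction for $f$* if the current hypothesis satisfies $\sigma(f(x)-h(x))>\gamma$. Let $\Gamma=\{2^i:i\in\mathbb Z\}$. The input of the conversion is a family $A=(A_\gamma)_{\gamma\in\Gamma}$ of sign learners such that, for each $f\in F$, every list of $\gamma$-corrections of $A_\gamma$ has length at most $d(\gamma)$. We put
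$$V=\sum_{\gamma\in\Gamma}\gamma^rd(\gamma)$$
and assume $0<V<\infty$. The main result is an algorithm whose total loss is at most
$$c_rL_f(S)+C\left(V+V^{1-\kappa}L_f(S)^\kappa\right)\tag{1}$$
for all $S$ and all $f\in F$, where $c_r$ and $\kappa$ are as follows.

| | $0<r\le1$ | $1<r<2$ | $r=2$ | $r>2$ |
|---|---|---|---|---|
| $c_r$ | $2^{1-r}$ | $1$ | $1$ | $1$ |
| $\kappa$ | $1/2$ | $r/(r+2)$ | any fixed number in $(1/2,1)$ | $1-1/r$ |

The letter $C$ and the symbols $O,\Omega,\Theta$ stand for constants which depend only on $r$ (and on $\kappa$ if $r=2$). The value of $C$ may change from line to line.

Section 2 presents the conversion. Section 3 applies it to two classes of linear functions and proves matching lower bounds. For instance, if $1<r<2$ and $U=(WM)^rn^{1-r/2}$, then
$$E_r^*(LIN(M,W,n),L)=L+\Theta\left(U+U^{2/(r+2)}L^{r/(r+2)}\right).$$
The gap for euclidean misfit closes as a corollary. The appendix gives a separate short proof of the conjecture from [10] that $B^{nt}$ is optimal up to a constant for euclidean misfit.

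The conversion has two limitations compared with that of [10]. Its predictions need not come from a hypothesis in $F$ fixed before $x_t$ is seen, and we make no claim about its running time.

## 2 Removal of Misfit Scale by Scale

This section builds random experts from the sign learners, combines them into one forecaster for each scale, and derives the noise-tolerant algorithm from the forecasters. Bound (1) relates to earlier work as follows.

- For $L_f(S)=0$, bounds of this kind were proved by Daskalakis and Golowich [5] (for $r=1$, in terms of sequential fat-shattering) and by Doron-Arad, Mehalel and Mossel [7] (in terms of covering numbers). The latter ask for an extension to noisy sequences with essentially linear dependence on the misfit. Corollary 2.5 gives one for every $r$-loss, with the best possible coefficient.
- For $r=1$, binary outcomes and binary classes, (1) is the bound of Filmus, Hanneke, Mehalel and Moran [8]. For $r=1$ and $LIN(M,W,n)$, a bound of the same order on the expected loss follows from Sakaue's small-loss theorem for on-line convex optimization [15]. We claim no novelty for the 1-loss on linear classes.
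- The regret bounds for general real-valued classes in [4, 14] grow with the number of trials. To our knowledge, (1) is new for general classes even when $r=1$, and the exponent $r/(r+2)$ is new even for linear functions.

Several tools are borrowed. Experts which simulate a learner on guessed corrections appear in [2], and the effect of subsampling a learner is analyzed in [6]. Lemma 2.1 is a horizon-free counterpart of the fractional covers of [1] and their multi-scale form in [4]. Its clipping rule resembles the aggregation in [5]. Lemma 2.2 uses chaining of exponential weights [9, 13], a quadratic offset [14], and root finding as in defensive forecasting [17]. The choice of $\tilde y$ resembles the substitution step of Vovk's aggregating algorithm [16].

The step which gives the exact coefficient $c_r$ is that each trial is assigned to *one* scale only, and this scale is chosen *after* the outcome is known. In this way the misfit of a trial is paid for once.

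Fix a scale $\Delta\in\Gamma$. A *query* is a pair $(x,\psi)$, where $x\in X$ and $\psi:\mathbb R\to[-1,1]$ is $(1/\Delta)$-Lipschitz. Given $f\in F$ and queries $(x_t,\psi_t)$, we write $\varphi_t=\psi_t(f(x_t))$. A *pool* consists of a random sequence $\xi_1,\xi_2,\dots$ over a countable alphabet, with law $P$, and a rule which computes an *answer* $u_t$ from $\xi_1,\dots,\xi_t$ and the first $t$ queries. For another law $Q$ of $(\xi_1,\dots,\xi_m)$, let $KL(Q)=E_Q\ln(Q/P)$.

**Lemma 2.1** *Let $k\ge1$ be an integer, $\theta>0$, and $D_k=\sum_{i=1}^k(k-i+1)\,d(2^{-i}\Delta)$. There is a pool with answers in $[-1,1]$ such that, for every $f\in F$ and every sequence of $m$ queries, some $Q$ satisfies*
$$\frac{KL(Q)}{\theta}+\theta\,E_Q\sum_{t}(u_t-\varphi_t)^2\le 3\theta4^{-k}m+\frac{38D_k}{\theta}.\tag{2}$$

**Proof** For $1\le i\le k$ put
$$d_i=d(2^{-i}\Delta),\qquad p_i=\frac{\theta^24^{-i}}{1+\theta^24^{-i}},\qquad \beta_i=\tfrac12\,8^{i-k}.$$
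The pool runs a copy of $A_{2^{-i}\Delta}$, called copy $i$, for each $i$. In round $t$, copy $i$ tosses an independent coin which shows heads with probability $p_i$. On heads it draws a finite, possibly empty, string $s$ of signs with probability $(1-\beta_i)(\beta_i/2)^{|s|}$. It then appends $(x_t,\sigma)$ to its list for each sign $\sigma$ of $s$ in turn. The symbol $\xi_t$ records these coins and strings.

Let $h_i$ be the resulting hypothesis of copy $i$. Put $u^0=0$, and let $u^i$ be the point of $[u^{i-1}-2^{1-i},\,u^{i-1}+2^{1-i}]$ nearest to $\psi_t(h_i(x_t))$. The answer is $u_t=u^k$.

Under $Q$ the coins have the same law, but the strings are truthful: on heads, copy $i$ receives corrections for $f$ until it is *accurate*, meaning $|h_i(x_t)-f(x_t)|\le2^{-i}\Delta$. Thus copy $i$ receives at most $d_i$ signs altogether. Since $-\ln(1-\beta_i)\le2\beta_i$ and $2\beta_ip_i\le\theta^24^{-k}2^{i-k}$,
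$$KL(Q)\le\sum_i\Big(2\beta_ip_im+d_i\ln\frac2{\beta_i}\Big)\le2\theta^24^{-k}m+\sum_id_i\big(\ln4+(k-i)\ln8\big).$$

Let $Z_i$ count the rounds in which copy $i$ is inaccurate before its toss. At most $d_i$ of these rounds show heads, and each toss is independent of the past. Hence $p_iE_QZ_i\le d_i$. The expected number of rounds in which the copy remains inaccurate is therefore at most $d_i(1-p_i)/p_i=d_i4^i/\theta^2$.

If copies $1,\dots,i$ are accurate in round $t$, then $|u^i-\varphi_t|\le2^{-i}$. This follows by induction, because $\varphi_t$ lies in the interval used to define $u^i$. If $i$ is the first inaccurate copy, then
$$|u^k-\varphi_t|\le 2^{1-i}+\sum_{j\ge i}2^{1-j}= 6\cdot2^{-i}.$$
Consequently $\theta^2E_Q\sum_t(u_t-\varphi_t)^2\le\theta^24^{-k}m+36\sum_id_i$. Adding the bound on $KL(Q)$ and dividing by $\theta$ gives (2). •

A *forecaster* of scale $\Delta$ receives a query in round $t$, returns a real forecast $b_t$, and then receives a number $g_t\in[-1,1]$. For $c\in\mathbb R$, let $\psi^c(z)$ be the point of $[-1,1]$ nearest to $(z-c)/\Delta$. We set
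$$a=\frac{\kappa}{1-\kappa},\qquad\lambda=\begin{cases}(r-1)/4&\text{if }1<r<2,\\0&\text{otherwise.}\end{cases}$$
Thus $a=1$ for $r\le1$, $a=r/2$ for $1<r<2$, $a>1$ for $r=2$, and $a=r-1$ for $r>2$.

**Lemma 2.2** *Let $0<\epsilon\le1$. There are numbers $K_\Delta\ge0$ with $\sum_{\Delta\in\Gamma}\Delta^rK_\Delta\le CV\epsilon^{-a}$, and a deterministic forecaster of each scale $\Delta\in\Gamma$, with the following properties.*

1. *For all $f\in F$ and all finite sequences of queries and numbers $g_t$,*
$$\sum_t\Big(g_t(\varphi_t-b_t)-|g_t|(\lambda\varphi_t^2+\epsilon)\Big)\le K_\Delta.\tag{3}$$
2. *After any history and for any $x\in X$, there is a $c\in\mathbb R$ such that the forecast for $(x,\psi^c)$ is $0$.*

**Proof** It suffices to treat $\epsilon=4^{-\ell}$ for integers $\ell\ge1$, and to prove (3) with $C\epsilon$ in place of $\epsilon$. We first assume that each $g_t$ is a sign $\sigma_t\in\{-1,1\}$.

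*One pool.* Given a pool with bounded answers and a rate $\theta>0$, put
$$\Pi_t=\prod_{s\le t}\big(1+\sigma_s\tanh(\theta u_s)\big),\qquad b_t=\frac{E_P[\Pi_{t-1}\tanh(\theta u_t)]}{\theta\,E_P\Pi_{t-1}}.$$
Then $E_P\Pi_t=(1+\theta\sigma_tb_t)E_P\Pi_{t-1}$, so $\ln E_P\Pi_m\le\theta\sum_t\sigma_tb_t$. Jensen's inequality gives $\ln E_P\Pi_m\ge E_Q\ln\Pi_m-KL(Q)$. Moreover, $\ln(1+\sigma\tanh z)=\sigma z-\ln\cosh z\ge\sigma z-z^2/2$. Hence
$$\sum_t\sigma_t(E_Qu_t-b_t)\le\frac{KL(Q)}\theta+\frac\theta2E_Q\sum_tu_t^2.\tag{4}$$

*The rates.* Let $q=1+r/2$. We use rates $\theta_k=\theta_*2^{qk}$ for $k_0\le k\le k_1$, chosen such that
$$\theta_{k_0}\le\lambda+C\epsilon,\qquad\theta_{k_1}\ge\frac1\epsilon,\qquad\sum_k\theta_k4^{-k}\le C\epsilon,\qquad\sum_k\frac{2^{rk}}{\theta_k}\le C\epsilon^{-a}.\tag{5}$$
The following choices achieve this.

| | $\theta_*$ | $k_0$ | $k_1$ |
|---|---|---|---|
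| $r\le1$ | $\epsilon$ | $1$ | large enough |
| $1<r<2$ | $\lambda\epsilon^{q/2}$ | $\ell$ | large enough |
| $r=2$ | $\epsilon/\ell$ | $1$ | $3\ell$ |
| $r>2$ | $\epsilon^{q-1}$ | $1$ | $2\ell$ |

For $r<2$ we have $r<q<2$, and both sums in (5) are dominated by their first terms. Note that $\theta_{k_0}=\lambda$ for $1<r<2$. For $r>2$ we have $2<q<r$ and $\theta_{k_1}=2^{k_1}=1/\epsilon$, and both sums are dominated by their last terms. For $r=2$ the sums equal $3\epsilon$ and $3\ell^2/\epsilon$.

*Chaining.* Apply Lemma 2.1 to each pair $(k,\theta_k)$. Denote the answers by $u_t^{(k)}$, the law by $Q_k$, and the right-hand side of (2) by $T_k$. The forecaster returns the sum of the following one-pool forecasts.

- The first uses the pool with answers $u_t^{(k_0)}$ at rate $\theta_{k_0}$. Since $u^2\le2\varphi^2+2(u-\varphi)^2$, the right-hand side of (4) for $Q_{k_0}$ is at most $T_{k_0}+\theta_{k_0}\sum_t\varphi_t^2$.
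- For each $k_0<k\le k_1$, one uses the product of pools $k$ and $k-1$, with answers $u_t^{(k)}-u_t^{(k-1)}$, at rate $\theta_k$. For the law $Q_k\times Q_{k-1}$, the right-hand side of (4) is at most $T_k+2^qT_{k-1}$.

The expected answers of these pools add up to $E_{Q_{k_1}}u_t^{(k_1)}$. From $|z|\le\theta z^2+1/\theta$ we get
$$\sum_t\big|\varphi_t-E_{Q_{k_1}}u_t^{(k_1)}\big|\le T_{k_1}+m/\theta_{k_1}.$$
Adding these estimates and using (5) yields
$$\sum_t\sigma_t(\varphi_t-b_t)\le\sum_t(\lambda\varphi_t^2+C\epsilon)+K_\Delta,\qquad K_\Delta=C\sum_k\frac{D_k}{\theta_k}.\tag{6}$$
Here $D_k$ depends on $\Delta$, and
$$\sum_{\Delta\in\Gamma}\Delta^rD_k=V\sum_{i=1}^k(k-i+1)2^{ri}\le CV2^{rk}.$$
The last inequality of (5) now gives the bound on $\sum_\Delta\Delta^rK_\Delta$.

*General $g_t$.* Let $\sigma_1,\sigma_2,\dots$ be independent, with $\sigma_s=\operatorname{sign}g_s$ with probability $|g_s|$, and $\sigma_s=0$ otherwise. Let $\hat b_t$ be the forecast of the above forecaster for query $t$, when its history consists of the rounds $s<t$ with $\sigma_s\ne0$. The final forecaster returns $b_t=E\hat b_t$. Apply (6) to the rounds with $\sigma_t\neq0$ and take expectations. Since $\sigma_t$ is independent of $\hat b_t$, $E\sigma_t=g_t$ and $E|\sigma_t|=|g_t|$, this gives (3).

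*The root.* Fix a history and $x$. The hypotheses of the copies do not depend on the function $\psi$ in the current query. By bounded convergence, the forecast for $(x,\psi^c)$ is therefore continuous in $c$. As $c\to-\infty$, every answer $u^{(k)}$ tends to $1$, so the forecast tends to $\tanh(\theta_{k_0})/\theta_{k_0}>0$. As $c\to\infty$, it tends to the negative of this number. Hence it vanishes somewhere. •

We now combine the scales. Put $\rho=\max\{1,r\}$, fix $0<\epsilon\le1/(10\rho^2)$, and keep one forecaster for each $\Delta\in\Gamma$.

Let $I(x)$ be the smallest closed interval containing $\{f(x):f\in F\}$. Its length is at most $4V^{1/r}$. Indeed, the $\gamma\in\Gamma$ with $V<\gamma^r\le2^rV$ has $d(\gamma)<1$, so the initial hypothesis of $A_\gamma$ is everywhere within $\gamma$ of every $f\in F$.

Consider a trial with instance $x$. A *move* $\mu=(\Delta,\psi,g)$ consists of a scale, a query $(x,\psi)$ of this scale, and a number $g\in[-1,1]$. Let $b$ be the forecast which forecaster $\Delta$ would currently give for $(x,\psi)$. Define
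$$\omega_\mu(z)=\rho\Delta^r\Big(g(\psi(z)-b)-|g|\big(\lambda\psi(z)^2+\epsilon\big)\Big),$$
$$G_\mu(y)=\min_{z\in I(x)}\big\{|y-z|^r+\omega_\mu(z)\big\},\qquad R(y)=\Big(\sup_\mu G_\mu(y)\Big)^{1/r}.$$
Moves with $g=0$ show that $R(y)$ is at least the distance from $y$ to $I(x)$. The value $R(y)=\infty$ is allowed.

**Lemma 2.3** *There is a $\tilde y\in I(x)$ such that $(1-4\rho^2\epsilon)|y-\tilde y|^r\le c_rR(y)^r$ for all $y\in\mathbb R$.*

**Proof** Let $\tau=((1-4\rho^2\epsilon)/c_r)^{1/r}\le1$. Each interval $[y-R(y)/\tau,\,y+R(y)/\tau]$ meets $I(x)$. Closed intervals which meet pairwise, one of them compact, have a common point. So it suffices to prove
$$R(y_-)+R(y_+)\ge\tau\delta\qquad\text{whenever }\delta=y_+-y_->0.\tag{7}$$

*Case $r\le1$.* Choose $\Delta\in\Gamma$ with $s=\delta/\Delta\in[1,2)$. Let $\pi(z)$ be the point of $[0,1]$ nearest to $(z-y_-)/\delta$, and put $\psi=s^r(\pi-1/2)$. Then $|\psi|\le1$, and $\psi$ has Lipschitz constant $s^{r-1}/\Delta\le1/\Delta$. Since $v^r\ge v$ on $[0,1]$,
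$$|y_--z|^r\ge\Delta^r\big(s^r/2+\psi(z)\big),\qquad|y_+-z|^r\ge\Delta^r\big(s^r/2-\psi(z)\big).$$
The moves $(\Delta,\psi,-1)$ and $(\Delta,\psi,1)$ have the same forecast $b$. They give
$$R(y_-)^r\ge\Delta^r(s^r/2+b-\epsilon),\qquad R(y_+)^r\ge\Delta^r(s^r/2-b-\epsilon).$$
By concavity,
$$(R(y_-)+R(y_+))^r\ge2^{r-1}\big(R(y_-)^r+R(y_+)^r\big)\ge2^{r-1}(1-2\epsilon)\delta^r,$$
which implies (7).

*Case $r>1$.* Choose $\Delta\in\Gamma$ with $\delta\le\Delta<2\delta$, and choose $c$ such that the forecast for $(x,\psi^c)$ is $0$. Given $y$, put $v=\psi^c(y)$ and $g=|v|^{r-1}\operatorname{sign}v$. For every $z$, with $\varphi=\psi^c(z)$,
$$\Delta^{-r}|y-z|^r\ge|v-\varphi|^r\ge|v|^r-rg\varphi+r\lambda\varphi^2 .$$
For $r\ge2$ the second inequality is convexity. For $1<r<2$ it is strong convexity: the second derivative of $|\cdot|^r$ on $[-2,2]\setminus\{0\}$ is at least $r(r-1)2^{r-2}\ge2r\lambda$.

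The move $(\Delta,\psi^c,g)$ thus gives $R(y)^r\ge\Delta^r|v|^{r-1}(|v|-r\epsilon)$. Together with $R(y)\ge0$, this implies
$$R(y)\ge\Delta(|v|-r\epsilon)=\min\{|y-c|,\Delta\}-r\epsilon\Delta .$$
Hence $R(y_-)+R(y_+)\ge\delta-2r\epsilon\Delta\ge(1-4r\epsilon)\delta$. Since $(1-4r\epsilon)^r\ge1-4r^2\epsilon$, (7) follows. •

**Algorithm $A^\epsilon$**

**Data structures** One history for each forecaster from Lemma 2.2.

**Initialization** All histories are empty.

**Main loop**

1. On instance $x$, predict the number $\tilde y$ from Lemma 2.3.
2. On outcome $y$, select a move $\mu=(\Delta,\psi,g)$ with $c_rG_\mu(y)\ge(1-5\rho^2\epsilon)|y-\tilde y|^r$.
3. Append the query $(x,\psi)$ and the number $g$ to the history of forecaster $\Delta$. Leave all other histories unchanged.

The move in step 2 exists by Lemma 2.3 if $y\ne\tilde y$. If $y=\tilde y$, any move with $g=0$ will do.

**Theorem 2.4** *Let $r>0$, let $F$ be any class, and let $A$ be a family of sign learners for $F$ with $0<V<\infty$. Then $A$ can be converted into a deterministic algorithm $A^*$ whose total $r$-loss is at most*
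$$c_rL_f(S)+C\left(V+V^{1-\kappa}L_f(S)^\kappa\right)$$
*for every finite sequence $S$ and every $f\in F$. The algorithm needs no bound on the misfit, the outcomes or the number of trials.*

**Proof** First run $A^\epsilon$. Let $\Lambda$ be its total loss and $\mu_t$ its moves. As $f(x_t)\in I(x_t)$,
$$G_{\mu_t}(y_t)\le|y_t-f(x_t)|^r+\omega_{\mu_t}(f(x_t)).$$
Grouping the trials by scale and applying (3), we get $\sum_t\omega_{\mu_t}(f(x_t))\le\rho\sum_\Delta\Delta^rK_\Delta$. Step 2 of the algorithm therefore yields
$$\Lambda-c_rL_f(S)\le C(\epsilon\Lambda+V\epsilon^{-a}).\tag{8}$$

Algorithm $A^*$ tunes $\epsilon$ by doubling. Let $\Lambda_t$ be its loss before trial $t$, let $\Lambda=\Lambda_{m+1}$, and put $j(t)=\lfloor\log_2(1+\Lambda_t/V)\rfloor$. Phase $j$ consists of the trials with $j(t)=j$. In this phase $A^*$ runs a fresh copy of $A^\epsilon$ with $\epsilon=2^{-(1-\kappa)j}/(10\rho^2)$. Call $|y_t-\tilde y_t|^r-c_r|y_t-f(x_t)|^r$ the *excess* of trial $t$.

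Without its last trial, phase $j$ has loss at most $2^{j+1}V$. By (8) and $a(1-\kappa)=\kappa$, these trials have total excess at most $CV2^{\kappa j}$.

Now let $t$ be the last trial of a phase, and let $j'=j(t+1)$. Then $|y_t-\tilde y_t|^r\le2^{j'+1}V$ and $|\tilde y_t-f(x_t)|\le4V^{1/r}$. For $r\le1$, subadditivity bounds the excess by $4^rV$. For $r>1$, convexity bounds it by
$$4rV^{1/r}|y_t-\tilde y_t|^{r-1}\le CV2^{(1-1/r)j'}.$$
Since $1-1/r\le\kappa$, the excess is at most $CV2^{\kappa j'}$ in both cases.

Each value $j'$ occurs at most twice, and all indices $j,j'$ are at most $\log_2(1+\Lambda/V)$. Summing the geometric series gives
$$\Lambda\le c_rL_f(S)+CV(1+\Lambda/V)^\kappa .$$
As $\kappa<1$, this implies $\Lambda\le C(V+L_f(S))$. Substituting this into the right-hand side proves the theorem. •

Sign learners can be obtained from the usual complexity measures. Let $\mathcal N(\gamma)$ be the $\gamma$-covering number of $F$ in the supremum norm. Consider complete binary trees whose inner nodes carry pairs $(x,s)\in X\times\mathbb R$ and have outgoing edges labelled $\sigma=\pm1$. The sequential fat-shattering dimension $\mathrm{sfat}_\gamma(F)$ is the largest depth of such a tree in which every root-to-leaf path has a witness $f\in F$ with $\sigma(f(x)-s)>\gamma$ at each of its inner nodes.

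**Corollary 2.5** *Bound (1) is achievable with $V$ replaced by either of*
$$\int_0^\infty\gamma^{r-1}\log_2\mathcal N(\gamma)\,d\gamma\qquad\text{and}\qquad\int_0^\infty\gamma^{r-1}\,\mathrm{sfat}_\gamma(F)\,d\gamma ,$$
*whenever that integral is positive and finite.*

**Proof** Both complexity measures are nonincreasing in $\gamma$. It therefore suffices to achieve $d(\gamma)\le\log_2\mathcal N(\gamma)$ and $d(\gamma)\le\mathrm{sfat}_\gamma(F)$, respectively. We adapt the two classical learners from [11].

For the first bound, let $h(x)$ be a median of the values at $x$ of the surviving members of a smallest cover. On $(x,\sigma)$, discard all members $v$ with $\sigma(v(x)-h(x))\le0$. A correction removes at least half of the members, but never one within distance $\gamma$ of $f$.

For the second bound, let $H$ be the class of functions consistent with all corrections so far, and fix $x$. For $\sigma=\pm1$, let $Y_\sigma$ be the set of $y$ for which $\{f\in H:\sigma(f(x)-y)>\gamma\}$ is nonempty and has the same dimension as $H$. The two sets are disjoint, since a common point would give a deeper tree for $H$. A tree needs only finitely many witnesses, so both sets are open, and if one is nonempty then so is the other. Thus they cannot cover $\mathbb R$. Choose $h(x)$ outside both. Then every correction lowers the dimension of $H$. •

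Up to the factor $r$, the first integral is the entropy potential of [7] for the $r$-loss.

## 3 Optimality for Linear Functions

We determine $E^*_r$ for $LIN(M,W,n)$ and for the class $LIN_1(M,W,n)$, which is defined by the constraints $\|w\|_1\le W$ and $\|x\|_\infty\le M$. Two ingredients are needed:

- sign learners with a small value of $V$ (Lemma 3.1), and
- a lower bound for all classes which contain a cube (Theorem 3.2).

For $0<r<2$, put $U=(WM)^rn^{1-r/2}$ for both classes. For $r>2$, put $U=(WM)^r$ for $LIN$ and $U=(WM)^r\ln(2n)$ for $LIN_1$. For $LIN$, the number $U$ is exactly the minimum noise-free loss [10, Theorem 2.1].

**Lemma 3.1** *For $r\ne2$, both classes have sign learners with $V\le CU$.*

**Proof** We bound $d(\gamma)$ for all $\gamma>0$ when $W=M=1$. In general, $\gamma$ is replaced by $\gamma/(WM)$. The zero hypothesis gives $d(\gamma)=0$ for $\gamma\ge1$.

Suppose that $Z\subset\mathbb R^n$ is finite, and that every admissible $w$ is the mean of a random $v\in Z$ with $\mathrm{Var}(v'x)\le\gamma^2/4$ for all admissible $x$. We use weighted majority [12]. All members of $Z$ start with weight 1, and $h(x)$ is a weighted median of the values $v'x$. On $(x,\sigma)$, halve the weights of all $v$ with $\sigma(v'x-h(x))\le0$.

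Each correction multiplies the total weight by at most $3/4$, and every halved $v$ satisfies $|v'x-w'x|>\gamma$. By Chebyshev's inequality, the random $v$ is halved with probability at most $1/4$ per correction. After $l$ corrections, some member has therefore been halved at most $l/4$ times. Thus $2^{-l/4}\le|Z|(3/4)^l$, which gives $d(\gamma)\le9\ln|Z|$.

In both applications, $Z$ is a scaled copy of the set of integer vectors with $\ell_1$-norm at most some $k$. Hence
$$\ln|Z|\le\ln\binom{2n+k}{k}\le\min\Big\{k\ln\frac{e(2n+k)}k,\ 2n\ln\frac{e(2n+k)}{2n}\Big\}.$$

- For $LIN$, round the coordinates of $w$ independently and without bias to adjacent multiples of $\gamma$. Here $k=\lceil\sqrt n/\gamma\rceil+n$.
- For $LIN_1$, use Maurey's sampling. Average $k=\lceil4/\gamma^2\rceil$ independent vectors, each equal to $(\operatorname{sign}w_i)e^i$ with probability $|w_i|$ and to $0$ otherwise. Here $e^i$ is the $i$-th unit vector.

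For $\gamma\le n^{-1/2}$, both constructions give $d(\gamma)\le Cn\ln(e/(\gamma^2n))$. These scales contribute $O(n^{1-r/2})$ to $V$.

For $n^{-1/2}<\gamma<1$, we get $d(\gamma)\le C\gamma^{-2}\ln(e\gamma^2n)$ for $LIN_1$. For $LIN$ we use the perceptron update $\tilde w\leftarrow\tilde w+\gamma\sigma x$, starting at $0$. Each correction lowers $\|\tilde w-w\|_2^2$ by at least $\gamma^2$, so $d(\gamma)\le\gamma^{-2}$. In this range, the sum of $\gamma^rd(\gamma)$ is $O(n^{1-r/2})$ for $r<2$. For $r>2$ it is $O(1)$ for $LIN$ and $O(\ln(2n))$ for $LIN_1$. •

We say that $F$ *contains a $(p,s)$-cube* if there are $x^1,\dots,x^p\in X$ such that every vector in $[-s,s]^p$ equals $(f(x^1),\dots,f(x^p))$ for some $f\in F$. Here $p\ge1$ and $s>0$.

**Theorem 3.2** *Let $F$ contain a $(p,s)$-cube, and put $U_0=ps^r$. For all $L\ge0$,*
$$E_r^*(F,L)\ge c_rL+U_0\qquad(r>0),\tag{9}$$
$$E^*_r(F,L)\ge L+\Omega\big(U_0+U_0^{1-\kappa}L^\kappa\big)\qquad(r\ge1,\ r\ne2).\tag{10}$$

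**Proof** To *offer* $z\pm\tau$ means to answer with whichever of these two values is farther from the prediction. This costs the learner at least $\tau^r$. If a sequence has $L_f(S)=L'\le L$, one more trial offering $f(x^1)\pm(L-L')^{1/r}$ adds at least $L-L'$ to the learner's loss. So it suffices for (10) to make the learner's loss exceed such an $L'$ by the stated amount.

Offering $\pm s$ on $x^1,\dots,x^p$ costs $U_0$ without any misfit. This proves (9) if $r\ge1$ or $L=0$.

For $r<1$ and $L>0$, take a small $\tau>0$. Offer $\pm(s-\tau)$ on $x^1,\dots,x^p$, and then offer $y_1\pm\tau$ on $x^1$ in $k$ further trials. Choose $f$ to take the more frequent of these two values on $x^1$ and to fit the other instances exactly. Its misfit is at most $\tau^r+k(2\tau)^r/2$. Let $k$ be maximal such that this is at most $L$. The learner loses at least $p(s-\tau)^r+k\tau^r$, which tends to $U_0+2^{1-r}L$ as $\tau\to0$. This completes (9).

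For (10) we may assume $L\ge4^rU_0$, since otherwise (9) suffices. If $r>2$, offer $\pm(s+(L/p)^{1/r})$ on $x^1,\dots,x^p$. Some $f$ has misfit $L$, and the learner loses at least
$$(L^{1/r}+U_0^{1/r})^r\ge L+rU_0^{1/r}L^{1-1/r}.$$

Let $1\le r<2$. Present each $x^i$ exactly $k$ times, with independent uniform outcomes $\pm\tau$, where $\tau\ge s$ and $pk\tau^r\le L$. By convexity, the learner's expected loss is at least $pk\tau^r$. Let $Z_i$ be the sum of the $k$ signs belonging to $x^i$. From $EZ_i^2=k$, $EZ_i^4\le3k^2$ and Hölder's inequality we get $E|Z_i|\ge\sqrt{k/3}$.

Consider a function which vanishes on all $x^i$, and a function with values $\pm s$ that follows the majority on each $x^i$. Let $L'$ be the smaller of their misfits. The first function shows that $L'\le L$ always holds. The second has misfit
$$k\,\frac{(\tau+s)^r+(\tau-s)^r}2-|Z_i|\,\frac{(\tau+s)^r-(\tau-s)^r}2\tag{11}$$
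on the trials with instance $x^i$.

For $r=1$, take $\tau=s$ and $k=\lfloor L/U_0\rfloor$. By (11), the learner's expected loss exceeds $EL'$ by at least $U_0\sqrt{k/3}=\Omega(\sqrt{U_0L})$.

For $1<r<2$, the first fraction in (11) is at most $(\tau^2+s^2)^{r/2}\le\tau^r+\tau^{r-2}s^2$, and the second is at least $\tau^{r-1}s$. Take $k=\lfloor(L/(4^rU_0))^{2/(r+2)}\rfloor$ and $\tau=4s\sqrt k$. Then $pk\tau^r\le L$, and the learner's expected loss exceeds $EL'$ by at least
$$p\tau^r\Big(\frac1{4\sqrt3}-\frac1{16}\Big)=\Omega(U_0k^{r/2})=\Omega\big(U_0^{2/(r+2)}L^{r/(r+2)}\big).$$
In both cases some realization achieves at least the expected difference. •

**Corollary 3.3** *Let $F$ be $LIN(M,W,n)$ or $LIN_1(M,W,n)$, and let $L\ge0$. Then*
$$E^*_r(F,L)=\begin{cases}L+\Theta\big(U+\sqrt{UL}\big)&r=1,\\[2pt] L+\Theta\big(U+U^{2/(r+2)}L^{r/(r+2)}\big)&1<r<2,\\[2pt] L+\Theta\big(U+U^{1/r}L^{1-1/r}\big)&r>2.\end{cases}$$
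*For $0<r<1$,*
$$2^{1-r}L+\Omega(U)\le E^*_r(F,L)\le2^{1-r}L+O\big(U+\sqrt{UL}\big).$$
*For each $r$ and $F$, a single algorithm attains the upper bound for all $L$.*

**Proof** The upper bounds follow from Theorem 2.4 and Lemma 3.1. For the lower bounds we need cubes with $U_0=\Omega(U)$.

The instances $Me^i$ show that $LIN$ contains an $(n,WM/\sqrt n)$-cube and a $(1,WM)$-cube.

For $LIN_1$ and $r<2$, let $p\le n$ be the largest power of 2, and let $H$ be a Hadamard matrix of order $p$. Take the columns of $MH$, padded with zeros, as instances. A value vector $v$ is realized by $w=Hv/(pM)$, and $\|w\|_1\le\|v\|_2/M$. This gives a $(p,WM/\sqrt p)$-cube.

For $LIN_1$ and $r>2$, let $p=1+\lfloor\log_2n\rfloor$. Choose $x^1,\dots,x^p\in\{\pm M\}^n$ such that every sign pattern, or its negative, occurs in some coordinate. The vectors $\pm We^j$ realize the corners of a $(p,WM)$-cube, and their convex combinations realize the rest. •

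We return to euclidean misfit. As in [10], $E^{nt}_r(M,W,N,n,m)$ denotes the minimax total loss for $LIN(M,W,n)$ with euclidean misfit at most $N$ and at most $m$ trials.

**Corollary 3.4** *Let $0<r<2$, $m\ge n$, $U=(WM)^rn^{1-r/2}$ and $L=N^rm^{1-r/2}$. Then*
$$\max\{U,L\}\le E_r^{nt}(M,W,N,n,m)\le c_rL+C\big(U+U^{1-\kappa}L^\kappa\big).$$
*In particular, $E_r^{nt}=\Theta(U+L)$. For $1\le r<2$, the ratio $E^{nt}_r/L$ tends to $1$ as $L/U\to\infty$.*

**Proof** The upper bound follows from Corollary 3.3 and Hölder's inequality. For the lower bound, either offer $\pm WM/\sqrt n$ on $Me^1,\dots,Me^n$, or offer $\pm N/\sqrt m$ on the zero vector $m$ times. •

Three questions remain open. For $r<1$, the exact order of $E_r^*-2^{1-r}L$ is not determined. For $r=2$, we do not know whether (1) holds with $\kappa=1/2$ for all classes; for $LIN$, the exact value $(WM+\sqrt L)^2$ is already given in [10]. Finally, it would be useful to attain Corollary 3.3 for $1<r<2$ with an efficient algorithm that uses linear hypotheses.

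## A The Conjecture on $B^{nt}$

Algorithm $B^{nt}$ replaces $x_t$ by $\bar x_t=(x_t,Ke^t)$. With $\eta_t=y_t-w'x_t$, the outcomes are then noise-free for the weight vector $\bar w=(w,\eta/K)$. The algorithm predicts the known target value of the projection of $\bar x_t$ onto the span of all earlier extended instances. The following proof uses a determinant estimate familiar from the analysis of ridge regression (see [16]).

**Theorem A.1** *In the setting of Corollary 3.4, let $N>0$ and $K=N/W$. Then $B^{nt}$ has total $r$-loss at most $4U+8L\le12\,E_r^{nt}(M,W,N,n,m)$.*

**Proof** Let $v_t$ be the component of $\bar x_t$ orthogonal to the earlier extended instances, and put $z_t=\|v_t\|_2^2$. The error in trial $t$ is $\bar w'v_t$. The $v_t$ are pairwise orthogonal, and $\|\bar w\|_2^2\le2W^2$. With $p=r/(2-r)$, the inequalities of Hölder and Bessel bound the total loss by
$$(2W^2)^{r/2}\Big(\sum_tz_t^p\Big)^{1-r/2}.\tag{12}$$

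Put $R=1+M^2/K^2$, so that $z_t\le K^2R$. For any set $J$ of $kn$ trials, $\prod_{t\in J}z_t$ is at most the Gram determinant of $(\bar x_t)_{t\in J}$. By the inequality of arithmetic and geometric means, this determinant satisfies
$$K^{2kn}\det\Big(I_n+K^{-2}\sum_{t\in J}x_tx_t'\Big)\le K^{2kn}(1+kM^2/K^2)^n\le K^{2kn}(kR)^n .$$
Hence the $(kn)$-th largest $z_t$ is at most $2K^2R^{1/k}$.

Put $H=R^p$. We have $H^{1/k}\le4+H/k^2$, because $H^{1/k}>4$ implies $H\ge4^{k-1}H^{1/k}\ge k^2H^{1/k}$. Therefore
$$\sum_tz_t^p\le n(2K^2)^p\Big(H+\sum_{1\le k\le m/n}H^{1/k}\Big)\le4(2K^2)^p(nH+m).$$
So (12) is at most $4N^r(R^{r/2}n^{1-r/2}+m^{1-r/2})$. Since $N^rR^{r/2}\le N^r+(WM)^r$ and $n\le m$, this is at most $4U+8L$. The lower bound of Corollary 3.4 completes the proof. •
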